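# Diagonal Metrics for Unconstrained Optimization. A Sharp Threshold for Geodesic Convexity near the Sum of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rapcsák and Csendes proposed to make a unimodal function geodesic convex by a diagonal Riemannian metric, chosen chart by chart. We study how far diagonal metrics can go in a single linear coordinate system. Consider the smooth functions on $R^n$, $n\ge2$, with $|\nabla f(x)-x|\le\delta|x|$. If $\delta<1/\sqrt n$, each of them is strictly geodesic convex for a complete diagonal metric. If $\delta>1/\sqrt n$, one of them is geodesic convex for no metric that is diagonal in any linear coordinate system. For a fixed partition of the variables into $m\ge2$ blocks, the threshold for block-diagonal metrics is $1/\sqrt m$. We also give a unimodal quartic in two variables that admits no diagonal convexifying metric in the given coordinates.

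**Key words.** Geodesic convexity, unimodal function, diagonal metric, variable metric, conformal change.

**Mathematics Subject Classifications (2020).** 90C26, 53B20, 52A41.

## 1. Introduction

We consider the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where $f$ is smooth and coercive and its only critical point is a nondegenerate minimum. Rapcsák and Csendes (1993, Theorem 5.1) proposed to treat such functions, on relatively compact domains, as geodesic convex ones. They choose local coordinates $u$ in which all partial derivatives of $f$ are positive, and use there the metric

$$\operatorname{diag}\bigl(e^{-2cu_1},\dots,e^{-2cu_n}\bigr) \tag{1.2}$$

with a large constant $c$. They do not discuss whether these local metrics agree on overlaps.

The existence of some convexifying metric for (1.1) is now well understood. A global Morse lemma makes $f$ quadratic in suitable nonlinear coordinates. Boumal, Criscitiello and Rebjock (2026) prove such a lemma, and they obtain complete convexifying metrics for all smooth Polyak–Łojasiewicz functions on $R^n$. Sontag (2026) extends this to other gradient-dominated functions. These metrics are built from gradient flows and have no prescribed form. Criteria for non-existence are given by Vishnoi (2018) and by Wang and Ye (2024). They exclude all metrics at once, so they cannot apply to (1.1).

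For computation the form of the metric matters, since its inverse is the preconditioner of the gradient method. Diagonal metrics are attractive for this reason, and they convexify a number of particular problems, e.g., da Cruz Neto *et al.* (2006). We therefore ask when a metric that is diagonal in one linear coordinate system suffices. Its entries may depend on $f$ and on all the variables. We know of no earlier obstruction to this for problem (1.1).

We measure the distance of $f$ from $|x|^2/2$ by the least $\delta$ with

$$|\nabla f(x)-x|\le\delta|x|,\quad x\in R^n. \tag{1.3}$$

This says that a gradient step with step size one multiplies the distance to the minimizer by at most $\delta$. The main result is that diagonal metrics suffice for all such functions when $\delta<1/\sqrt n$, and do not when $\delta>1/\sqrt n$. Thus, in high dimension, they can fail on problems where the gradient method converges extremely fast.

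Section 2 contains the definitions and Section 3 the identities on which the proofs rest. Section 4 shows that a variant of (1.2), multiplied by a scalar function, works below the threshold. Section 5 shows that arbitrary diagonal metrics do no better. Both sections treat block-diagonal metrics as well.

## 2. Unimodal Functions and Block-Diagonal Metrics

Smooth means $C^\infty$. The symbols $|\cdot|$, $\nabla f$ and $Hf$ denote the Euclidean norm, gradient and Hessian. For a Riemannian metric $G$, we write $X=G^{-1}\nabla f$ for the Riemannian gradient and $D^2f$ for the second covariant derivative. The formula for the Christoffel symbols gives

$$D^2f(v,v)=Hf(v,v)-(\partial_vG)(v,X)+\tfrac12(\partial_XG)(v,v), \tag{2.1}$$

where $\partial_vG$ is the directional derivative of the matrix function $G$.

DEFINITION 2.1. A function $f$ is *geodesic convex* for a $C^1$ metric $G$ if $D^2f\succeq0$ everywhere. It is *strictly* geodesic convex if $D^2f\succ0$ everywhere.

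For smooth metrics, the first condition is equivalent to convexity along geodesics (Rapcsák and Csendes, 1993, Theorem 4.3). Our negative results cover all $C^1$ metrics, complete or not.

DEFINITION 2.2. A smooth function on $R^n$ is *unimodal* if it is coercive, has exactly one critical point, and has a positive definite Hessian there. The set of smooth functions satisfying (1.3) is denoted by $\mathcal F_\delta$.

If $\delta<1$, every $f\in\mathcal F_\delta$ is unimodal, because $\nabla f(0)=0$, $\|Hf(0)-I\|\le\delta$ and $\langle\nabla f(x),x\rangle\ge(1-\delta)|x|^2$.

Fix a partition of the variables into $m$ blocks, $x=(x_1,\dots,x_m)$ with $x_i\in R^{n_i}$. Let $\nabla_if$ be the gradient with respect to $x_i$.

DEFINITION 2.3. A metric is *block-diagonal* if $G(x)=\operatorname{diag}(G_1(x),\dots,G_m(x))$, where $G_i(x)$ is an $n_i\times n_i$ matrix that may depend on all of $x$. If $m=n$, the metric is *diagonal*.

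## 3. Two Tensor Identities

Replacing $G$ by $e^{2\varphi}G$ preserves block-diagonality. By (2.1), it replaces $D^2f$ by the classical expression

$$L(\varphi)=D^2f-d\varphi\otimes df-df\otimes d\varphi+d\varphi(X)\,G. \tag{3.1}$$

LEMMA 3.1. *Suppose that $df\ne0$, and put $\nu=|X|_G$ and $e=X/\nu$. If $v=v_T+ae$, where $v_T$ is $G$-orthogonal to $e$, then*

$$L(\log\nu)(v,v)=D^2f(v_T,v_T)+D^2f(e,e)\,|v_T|_G^2. \tag{3.2}$$

*Hence, if $f$ is geodesic convex for $G$, it is also geodesic convex for $\nu^2G$. In the latter metric its gradient has length one.*

*Proof.* We have $d\log\nu=D^2f(e,\cdot)/\nu$ and $df(v)=a\nu$. The left side of (3.2) is therefore

$$D^2f(v,v)-2aD^2f(e,v)+D^2f(e,e)\bigl(a^2+|v_T|_G^2\bigr).$$

This equals the right side, since $v_T=v-ae$. □

For a block-diagonal metric, write $X=X_1+\dots+X_m$, where $X_i$ is the component in the $i$th block. Put

$$w_i=df(X_i)=|X_i|_G^2,\qquad Y_i=X_i-\sum_{k\ne i}X_k .$$

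Thus $Y_i$ ascends in the $i$th block and descends in the others. We call $G$ *normalized* if $\sum_iw_i=1$. By Lemma 3.1, a convexifying metric may be assumed normalized away from the critical points.

LEMMA 3.2. *For a block-diagonal metric,*

$$Y_iw_i=2D^2f(X_i,X_i)-2Hf(X_i,X-X_i). \tag{3.3}$$

*Proof.* The derivatives of $G$ are block-diagonal, so $(\partial_{X_i}G)(X_i,X)=(\partial_{X_i}G)(X_i,X_i)$. Since $Y_i=2X_i-X$, formula (2.1) becomes

$$2D^2f(X_i,X_i)=2Hf(X_i,X_i)-(\partial_{Y_i}G)(X_i,X_i).$$

Differentiating $w_i=\nabla_if^{\,T}G_i^{-1}\nabla_if$ gives

$$Y_iw_i=2Hf(X_i,Y_i)-(\partial_{Y_i}G)(X_i,X_i).$$

Subtract the first equation from the second. □

So wherever the mixed derivatives between blocks vanish, geodesic convexity forces $w_i$ to be nondecreasing along $Y_i$. We will combine this with an elementary fact. A set $K$ is said to *trap* a vector field if every trajectory starting in $K$ stays in $K$ for some positive time.

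LEMMA 3.3. *Let a nonempty compact set $K$ trap a vector field $Z$ that is $C^1$ near $K$. Then no $C^1$ function $u$ satisfies $Zu>0$ on $K$.*

*Proof.* Since $K$ is closed, a trajectory starting in $K$ has no first exit time. By compactness it exists for all positive times. If $Zu>0$ on $K$, then $u$ grows at least linearly along it, although $u$ is bounded on $K$. □

## 4. Geodesic Convexity by Block-Diagonal Metrics

The metric (1.2) uses the signs of all partial derivatives. After a conformal change, only the sign belonging to the largest block is needed.

THEOREM 4.1. *Let $f$ be unimodal with minimizer $0$, and suppose that*

$$\langle\nabla_if(x),x_i\rangle>0\quad\text{whenever}\quad |x_i|=\max_k|x_k|>0. \tag{4.1}$$

*Then $f$ is strictly geodesic convex for a smooth, complete, block-diagonal metric on $R^n$. If $m=n$, the metric can be taken in the form*

$$e^{2\varphi(x)}\operatorname{diag}\bigl(e^{-2\psi(|x_1|)},\dots,e^{-2\psi(|x_n|)}\bigr). \tag{4.2}$$

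*Proof.* Put $r_i=|x_i|$ and $r=\max_ir_i$. Where $r_i>0$, let $p_i=\langle\nabla_if,x_i\rangle/r_i$, and let $\sigma_i=|dx_i|^2-dr_i^2$ be the angular part of the Euclidean metric. For a block of size one, $\sigma_i=0$.

1\. *The form of the metric.* Let $\lambda:[0,\infty)\to[1,\infty)$ be smooth, nondecreasing and equal to $1$ near $0$. Define the smooth product metric

$$G^0=\sum_iG^0_i,\qquad G_i^0=\frac{dr_i^2}{\lambda(r_i)}+\sigma_i .$$

In polar coordinates on each block, its Christoffel symbols differ from the Euclidean ones only when the upper index is radial. The difference in the $i$th block is $-S_i$, where

$$S_i=\frac{\lambda'(r_i)}{2\lambda(r_i)}\,dr_i^2+\frac{\lambda(r_i)-1}{r_i}\,\sigma_i\succeq0 .$$

Note that $S_i$ vanishes for small $r_i$. By (3.1), the metric $G^1=e^{2f}G^0$ gives

$$D^2f=E+\sum_i\bigl(p_iS_i+NG_i^0\bigr),\qquad E=Hf-2\,df\otimes df, \tag{4.3}$$

where $N$ is the squared $G^0$-norm of $df$. In particular, $N\ge\lambda(r_i)p_i^2$ whenever $r_i>0$.

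2\. *A subdivision of the radii.* The form $E$ is positive definite near $0$. By (4.1) and compactness, each $t>0$ has an $\varepsilon\in(0,t)$ such that, for every $i$, we have $p_i>0$ whenever $t-\varepsilon\le r_i\le r\le t+\varepsilon$. Hence there is a sequence $0<t_0<t_1<\cdots$ tending to infinity, with constants $c_j>0$, such that $E\succ0$ on $\{r\le t_2\}$ and

$$p_i\ge c_j\quad\text{if}\quad t_{j-1}\le r_i\le r\le t_{j+1}\qquad(j\ge1). \tag{4.4}$$

Let $M_j$ bound both $\|E\|$ and $|\nabla f|$ on $\{r\le t_{j+1}\}$.

3\. *The choice of $\lambda$.* Let $L_j$ be the supremum of $\lambda'/(2\lambda)$ and $(\lambda(t)-1)/t$ on $(0,t_{j-1}]$. We require $\lambda=1$ on $[0,t_0]$ and, for all $j\ge2$,

$$\min\Bigl\{\frac{\lambda'(t)}{2\lambda(t)},\frac{\lambda(t)-1}{t}\Bigr\}>\frac{M_j}{c_j}\quad\text{on }[t_{j-1},t_{j+1}], \tag{4.5}$$

$$c_j^2\,\lambda(t_j)/\lambda(t_{j-1})>M_j(1+L_j). \tag{4.6}$$

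Conditions (4.5) form a locally finite family of lower bounds for $\lambda$ and $(\log\lambda)'$ on $[t_1,\infty)$, so they can be met. Then, for $j=2,3,\dots$ in turn, multiply $\lambda$ by a smooth nondecreasing function equal to $1$ on $[0,t_{j-1}]$ and to a large constant on $[t_j,\infty)$. This achieves (4.6) for $j$. It preserves (4.5) and the earlier cases of (4.6).

4\. *Positivity.* If $r\le t_2$, then for each $i$ either $S_i=0$ or $p_i>0$. Thus (4.3) is positive definite there.

Now let $t_j\le r\le t_{j+1}$ with $j\ge2$. If $r_i\ge t_{j-1}$, then $p_iS_i\succ M_j|dx_i|^2$ on the $i$th block, by (4.4) and (4.5). If $r_i<t_{j-1}$, we use a largest block to get $N\ge c_j^2\lambda(t_j)$. Then (4.6) gives, on the $i$th block,

$$p_iS_i+NG_i^0\succeq\Bigl(-M_jL_j+\frac{c_j^2\lambda(t_j)}{\lambda(t_{j-1})}\Bigr)|dx_i|^2\succ M_j|dx_i|^2 .$$

Since $\|E\|\le M_j$, the function $f$ is strictly geodesic convex for $G^1$.

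5\. *Completeness.* Use the notation of Lemma 3.1 for $G^1$. The function $D^2f(e,e)/\nu^2$ has a positive lower bound on each sublevel set of $f$ with the origin removed. So there is a bounded smooth function $\alpha$ with $0<\alpha'(f)\nu^2\le D^2f(e,e)$ away from $0$. Put $\varphi_1=\log\nu-\alpha(f)$. By (3.1) and (3.2),

$$L(\varphi_1)(v,v)=D^2f(v_T,v_T)+D^2f(e,e)|v_T|_{G^1}^2+\alpha'(f)\nu^2\bigl(a^2-|v_T|_{G^1}^2\bigr),$$

which is positive for $v\ne0$.

Take the usual smoothing $\mu$ of $\max\{t,0\}$, with $\mu=0$ on $(-\infty,-1]$, $0\le\mu'\le1$ and $\mu(t)\ge t$. Since $\varphi_1\to-\infty$ at the origin, $\varphi_2=\mu(\varphi_1)$ extends smoothly by zero. Away from the origin,

$$L(\varphi_2)=(1-\mu')D^2f+\mu'L(\varphi_1)\succ0 .$$

Thus $f$ is strictly geodesic convex for $G=e^{2\varphi_2}G^1$. The norm $|df|_G=e^{-\varphi_2}\nu\le e^{\alpha(f)}$ is bounded, so every $G$-bounded set lies in a compact sublevel set of $f$. Hence $G$ is complete. For $m=n$ it has the form (4.2), with $\lambda=e^{2\psi}$. □

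COROLLARY 4.1. *If $\delta<1/\sqrt m$, every $f\in\mathcal F_\delta$ is strictly geodesic convex for a smooth, complete, block-diagonal metric.*

*Proof.* A largest block satisfies $|x_i|\ge|x|/\sqrt m$. For $x\ne0$ this gives $\langle\nabla_if,x_i\rangle\ge|x_i|(|x_i|-\delta|x|)>0$. □

REMARK 4.1. For $n\ge2$, neither factor in (4.2) suffices alone, however small $\delta>0$ is. Let $\zeta$ be smooth, compactly supported and equal to $|y|^2$ near $0$, and let $e_1,\dots,e_n$ be the standard basis. For small $\varepsilon$, the function

$$f(x)=|x|^2/2-\varepsilon^2\zeta\bigl((x-e_n)/\varepsilon\bigr)$$

belongs to $\mathcal F_\delta$, and at $x=e_n$ it has $\nabla f=e_n$ and $Hf=-I$. At this point, every metric $\sum_i g_i(x_i)\,dx_i^2$ gives $D^2f(e_1,e_1)=-1$. Every metric $e^{2\varphi}I$ gives $D^2f(e_1,e_1)+D^2f(e_n,e_n)=-2$.

## 5. Limits to the Improvement of the Structure

We now show that the constant in Corollary 4.1 is optimal. At any point, some block carries at least $1/m$ of the squared gradient norm. We arrange that this share cannot decrease along $Y_i$, and we place in its path a thin wall on which $\nabla_if=0$. Since $Y_i$ descends in the other blocks, the $m$ walls can be kept disjoint. Hence only one block of the gradient has to be changed substantially at any point.

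THEOREM 5.1. *Let $m\ge2$ and $1/\sqrt m<\delta<1$. There is an $f\in\mathcal F_\delta$ that is geodesic convex for no block-diagonal metric. It equals $|x|^2/2$ near $0$ and outside a compact set, and it satisfies $\langle\nabla_if(x),x_i\rangle\ge0$ for all $x$ and $i$.*

In particular, the strict inequality in (4.1) cannot be replaced by a weak one.

*Proof.* 1. *The function.* Choose $0<\eta<1/(4m)$ with

$$\frac{1+2\eta}{m(1-4m\eta)}<\delta^2. \tag{5.1}$$

Let $\chi:R\to[0,1]$ be smooth, supported in $(1-4m\eta,1+\eta)$ and equal to $1$ near $[1-3m\eta,1]$. Put $b=1+3\eta/2$. Let $h$ be smooth and supported in $(1+\eta,1+2\eta)$, with $|h'|\le1$ and $h'(b)=-1$. By taking its support close to $b$, we can make $\varepsilon=\max|h|$ as small as we wish; in particular, $\varepsilon\le\eta$. With $q_i=|x_i|^2/2$, define

$$f=\sum_iq_i+\sum_ih(q_i)\prod_{k\ne i}\chi(q_k). \tag{5.2}$$

The terms of the second sum have disjoint compact supports that avoid $0$. Put $C=\max|\chi'|$. On the support of the $i$th term,

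$$|\nabla f-x|\le|x_i|+C\varepsilon|x|,$$

and $|x_i|^2/|x|^2$ is at most the left side of (5.1). On the same set, $\langle\nabla_if,x_i\rangle\ge0$, and $\langle\nabla_kf,x_k\rangle\ge(1-C\varepsilon)|x_k|^2$ for $k\ne i$. For small $\varepsilon$ we therefore have $f\in\mathcal F_\delta$, and the asserted signs hold.

2\. *A compact set.* Suppose that $f$ is geodesic convex for a block-diagonal metric, and normalize it on $R^n\setminus\{0\}$. Take a point at which all $q_i=1$. Some $w_i$ is at least $1/m$ there; say $i=1$. Put $u=q_1+h(q_1)$, and let $K$ be defined by

$$1\le q_1\le b,\qquad q_k\le1\ \ (k\ge2),\qquad \sum_{k\ge2}(1-q_k)\le(m-1)(u-1),\qquad w_1\ge\frac1m .$$

This set is compact and contains the chosen point. On $K$ we have $u-1\le3\eta$, so $1-3m\eta\le q_k\le1$ for $k\ge2$. Consequently $f=u+q_2+\dots+q_m$ in a neighbourhood of $K$.

3\. *The contradiction.* In that neighbourhood the mixed term in (3.3) vanishes, and

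$$Y_1w_1\ge0,\qquad Y_1u=w_1,\qquad Y_1q_k=-w_k\le0\quad(k\ge2).$$

On $K$ we have $(1+h'(q_1))\,Y_1q_1=w_1>0$. Hence $Y_1q_1>0$ and $q_1\ne b$ there. Finally,

$$Y_1\Bigl(\sum_{k\ge2}(1-q_k)-(m-1)u\Bigr)=(1-w_1)-(m-1)w_1=1-mw_1,$$

which is nonpositive as long as $w_1\ge1/m$. Thus $K$ traps $Y_1$. Since $Y_1u>0$ on $K$, this contradicts Lemma 3.3. □

COROLLARY 5.1. *For every partition into $m\ge2$ blocks, the supremum of the $\delta$ for which all members of $\mathcal F_\delta$ admit a block-diagonal convexifying metric is $1/\sqrt m$.*

Rapcsák and Csendes rotate the coordinates before introducing (1.2). To allow for such changes, we need a form of the diagonal obstruction that is stable under perturbation. Let $n\ge2$, and put

$$C_i=\{y\in R^n:\ 0\le y_i\le1,\ \ -12n\le y_k\le0\ \text{ for }k\ne i\}.$$

LEMMA 5.1. *Let $F$ be $C^2$ near $\bigcup_iC_i$. Suppose that, for every $i$ and every $k\ne i$,*

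$$\partial_kF>\tfrac12,\qquad\partial_iF<3,\qquad|\partial_i\partial_kF|<\tfrac1{8n}\qquad\text{on }C_i,$$

*and that $\partial_iF<0$ on $C_i\cap\{y_i=1\}$. Then $F$ is geodesic convex for no diagonal metric on a neighbourhood of $\bigcup_iC_i$.*

*Proof.* Suppose that such a metric exists. As $dF\ne0$ near $\bigcup_iC_i$, we may normalize it. Choose $i$ with $w_i(0)\ge1/n$, and let

$$K=\Bigl\{y\in C_i:\ y_k\ge-12ny_i\ \ (k\ne i),\quad\partial_iF\ge0,\quad w_i+\frac{y_i}{2n}\ge\frac1n\Bigr\}.$$

This set is compact. It contains $0$, because $0\in C_k$ for $k\ne i$ gives $\partial_iF(0)>1/2$. On $K$ we have $w_i\ge1/(2n)$. Hence $\partial_iF>0$ there, and so $y_i<1$.

Let $X^k$ denote the scalar components of $X$, so that $w_k=X^k\partial_kF$. On $K$,

$$X^i>\frac1{6n},\qquad X^k>0\ \ (k\ne i),\qquad\sum_{k\ne i}X^k<2 .$$

The field $Z=Y_i/X^i$ therefore satisfies $Zy_i=1$ and $-12n<Zy_k<0$ on $K$. By (3.3), it also satisfies

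$$Zw_i\ge-2\sum_{k\ne i}X^k\,\partial_i\partial_kF>-\frac1{2n}.$$

Thus $K$ traps $Z$, which contradicts Lemma 3.3 with $u=y_i$. □

The hypotheses of Lemma 5.1 are open in the $C^2$ topology. This lets us exclude all linear coordinate systems at once, starting from any unimodal function.

THEOREM 5.2. *Let $n\ge2$ and $1/\sqrt n<\delta<1$, and let $f_0$ be unimodal. There is a unimodal $f$ with*

$$|\nabla f-\nabla f_0|\le\delta\,|\nabla f_0|\quad\text{on }R^n \tag{5.3}$$

*that is geodesic convex for no metric that is diagonal in any linear coordinate system. For $f_0=|x|^2/2$, this $f$ belongs to $\mathcal F_\delta$.*

*Proof.* 1. *A model function.* Fix $1<\kappa<\min\{2,\delta\sqrt n\}$. Let $\chi:R\to[0,1]$ be smooth, compactly supported in $(-\infty,1/2)$ and equal to $1$ near $[-12n,0]$. Let $h$ be smooth and supported in $(1/2,3/2)$, with $h'(1)<-1$ and $|h'|\le(1+\kappa)/2$. Put

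$$\beta(y)=\sum_ih(y_i)\prod_{k\ne i}\chi(y_k),\qquad F(y)=\sum_iy_i+\beta(y).$$

The terms of $\beta$ have disjoint supports. Taking $\max|h|$ small, we obtain $\sum_i|\partial_i\beta|\le\kappa$ everywhere.

Near $C_i$ we have $\beta=h(y_i)$, so $F$ satisfies the hypotheses of Lemma 5.1. The same holds for $y\mapsto F(By)$, for all $B$ in some compact neighbourhood $\mathcal N$ of $I$ in $GL_n$.

2\. *Countably many coordinate systems.* Call an invertible matrix $A$ *admissible* if its rows $a_i$ are unit vectors and $|\sum_ia_i|\ge\sqrt n$. For unit vectors, the average of $|\sum_i\pm a_i|^2$ over all signs is $n$. So every invertible matrix has the form $\Lambda A$, with $\Lambda$ diagonal and $A$ admissible. The open sets

$$\{\Lambda B^{-1}A:\ \Lambda\text{ invertible and diagonal},\ B\in\operatorname{int}\mathcal N\},\qquad A\text{ admissible},$$

therefore cover $GL_n$. Choose a countable subcover, given by $A_1,A_2,\dots$.

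3\. *Placing the models.* On each sphere centred at the minimizer of $f_0$, the map $\nabla f_0/|\nabla f_0|$ has degree one and is therefore onto. Hence there is a point $z_j$ at distance $j$ from the minimizer with

$$\nabla f_0(z_j)=c_jA_j^T(1,\dots,1)^T,\qquad c_j>0 .$$

Since $|\nabla f_0(z_j)|\ge c_j\sqrt n$, we have $\delta|\nabla f_0|\ge\kappa c_j$ on an open ball $U_j$ about $z_j$ of radius less than $1/3$. Define

$$f(x)=f_0(x)+\sum_jc_j\tau_j\,\beta\bigl(A_j(x-z_j)/\tau_j\bigr).$$

Here $\tau_j>0$ is so small that the $j$th term is supported in $U_j$ and is bounded by $1$ in absolute value. Its gradient has norm at most $\kappa c_j$. The balls $U_j$ are disjoint and locally finite, and they avoid the minimizer. Thus (5.3) holds and $f$ is unimodal.

4\. *The obstruction.* For $B\in\mathcal N$, put

$$F_{j,B}(y)=\frac{f(z_j+\tau_jA_j^{-1}By)-f_0(z_j)}{c_j\tau_j}.$$

As $\tau_j\to0$, Taylor's formula shows that $F_{j,B}(y)\to F(By)$ in $C^2$ on compact sets, uniformly in $B$. Choose $\tau_j$ so small that every $F_{j,B}$ satisfies the hypotheses of Lemma 5.1.

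A metric that is diagonal in the coordinates $\Lambda B^{-1}A_jx$ is also diagonal in $y=B^{-1}A_j(x-z_j)/\tau_j$. By Lemma 5.1, it does not make $f$ geodesic convex. By step 2, this covers every linear coordinate system. □

REMARK 5.1. If only orthogonal coordinate changes are considered, a finite subcover suffices in step 2. Then $f=f_0$ outside a compact set, and the conclusion survives all sufficiently $C^2$-small perturbations of $f$.

The obstruction also occurs for very simple functions. Degree four is the lowest possible below, since a coercive polynomial of smaller degree is a convex quadratic.

THEOREM 5.3. *The polynomial*

$$f(s,t)=\tfrac14(s^2+t^2-1)^2+\tfrac3{10}(s+t)$$

*is unimodal, and it is geodesic convex for no metric $g_1(s,t)\,ds^2+g_2(s,t)\,dt^2$.*

*Proof.* Put $q=1-s^2-t^2$, so that $f_s=\frac3{10}-sq$ and $f_t=\frac3{10}-tq$. A critical point satisfies $s=t$ and $s-2s^3=\frac3{10}$. The local maximum value of $s-2s^3$ is $2/(3\sqrt6)<\frac3{10}$, so there is exactly one solution, and it is negative. At that point $q<0$, and hence $Hf=-qI+2(s,t)^T(s,t)\succ0$. Coercivity is clear.

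Suppose that $f$ is geodesic convex for a diagonal metric. Put

$$P=\sqrt{g_2/g_1}\,f_s,\qquad Q=\sqrt{g_1/g_2}\,f_t,\qquad Z=P\,\partial_s-Q\,\partial_t .$$

The metric trace of $D^2f$ is $(P_s+Q_t)/\sqrt{g_1g_2}$, so $P_s+Q_t\ge0$. Since $PQ=f_sf_t$, expansion gives

$$Z(P-Q)=(P+Q)(P_s+Q_t)-(\partial_s+\partial_t)(f_sf_t). \tag{5.4}$$

Interchanging $s$ and $t$ if necessary, assume that $P\ge Q$ at $(\frac15,\frac15)$. Then the compact set

$$K=\{t\le\tfrac15,\quad s\le\tfrac25,\quad s+t\ge\tfrac25,\quad P\ge Q\}$$

is nonempty. On $K$ we have $q\ge\frac45$ and $f_t>0$. Hence $P\ge Q>0$ and $f_s>0$. This forces $s<\frac25$, because $\frac25\cdot\frac45>\frac3{10}$. Moreover, on $K$,

$$(\partial_s+\partial_t)f_s=2s(s+t)-q<0,\qquad(\partial_s+\partial_t)f_t=2t(s+t)-q<0 .$$

So (5.4) gives $Z(P-Q)>0$ on $K$. Together with $Zt=-Q<0$ and $Z(s+t)=P-Q$, this shows that $K$ traps $Z$. But $Zs=P>0$ on $K$, contrary to Lemma 3.3. □

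## 6. Concluding Remarks

For the classes $\mathcal F_\delta$ with $n\ge2$, the results give the following thresholds. Below the threshold, every member of the class is geodesic convex for a metric of the stated form. Above it, some member is not.

| Form of the metric | Threshold for $\delta$ |
|---|---|
| $\sum_ig_i(x_i)\,dx_i^2$, or $e^{2\varphi}I$ | $0$ |
| The product form (4.2) | $1/\sqrt n$ |
| Diagonal, in linear coordinates that may depend on $f$ | $1/\sqrt n$ |
| Block-diagonal, with $m\ge2$ fixed blocks | $1/\sqrt m$ |

In this sense the exponential scaling of Rapcsák and Csendes, once supplemented by a scalar factor, is optimal among all diagonal metrics.

We have not decided whether every member of $\mathcal F_\delta$ admits a block-diagonal convexifying metric at the endpoint $\delta=1/\sqrt m$. The obstructions concern the convexity of $f$ itself, and they do not exclude that of an increasing function of $f$. It would be interesting to find the thresholds for banded and Kronecker-product metrics, to which Lemma 3.2 does not apply.
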